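# Robust impulsive observer design based on indefinite storage functions: exact dimension-free conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** State estimation from non-periodic noisy samples is studied for linear systems in feedback with known, incrementally $(Q,S,R)$-dissipative nonlinearities with $Q\prec0$. A convex dissipation inequality, whose storage function may be indefinite, yields an impulsive observer that is (i) exponentially convergent and (ii) input-to-state stable (ISS) with a linear gain. Arbitrarily short sampling intervals are allowed, and each correction solves a fixed number of linear least-squares problems. The design is exact in a dimension-free sense, that is, for the class in which the nonlinearity may depend on time and couple $n$ copies of the $n$-dimensional linear part. The inequality is necessary for all plants of this class to admit any convergent estimator, and the observer approaches the best worst-case rate and the best worst-case gain simultaneously. For a single copy the condition is sufficient. It covers the plants treated by Schaum, Feketa, Meurer and Moreno, with longer sampling intervals and no minimum dwell time. An example with an explicit sampling limit illustrates the results.

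**keywords** Dissipativity, impulsive observers, non-periodic sampling, input-to-state stability, minimax estimation

## 1 Introduction

Most observers for nonlinear systems with sampled measurements follow one of two approaches. The first feeds a continuous observer with a prediction of the output or of the output error [2, 3, 4]. The second runs a copy of the plant and adds a linear correction at each sample [5, 6, 7]. The two are combined for linear plants in [8]. These designs give sufficient bounds on the time between measurements. They leave open whether another estimator could succeed when the bound is violated.

Moving horizon estimation is robustly stable under detectability assumptions [9, 10], but in its standard form it needs global solutions of non-convex programs. Iterated quadratic programs have been used in their place [11, 12], with a local contraction analysis in [12]. Exact worst-case noise gains are available for linear systems, see e.g. [13].

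Schaum, Feketa, Meurer and Moreno [1] treated the second approach within dissipativity theory [14]. They split the error into a measured and an unmeasured part and require the dissipation rate of the latter to dominate the couplings. A maximum time between samples then gives exponential convergence. A minimum time between samples is added to obtain an ultimate error bound of order $\|w\|_\infty^{1/2}$, where $w$ is the measurement uncertainty.

In the present work these sufficient conditions are replaced by one convex condition, which needs no splitting of the state. It defines a rate $\kappa^*$ and a gain $\gamma^*$, and the following is proved.

* If $\kappa^*>0$, an impulsive observer attains any rate below $\kappa^*$ together with any linear ISS gain above $\gamma^*$.
* Suppose the nonlinearity may depend on time and couple $n$ copies of the linear part. Then $\kappa^*>0$ is necessary, and no estimator improves on $\kappa^*$ or $\gamma^*$ uniformly over the class (Theorems 1 and 2).
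* For periodic sampling, $\kappa^*$ is determined by a one-parameter family of differential linear matrix inequalities on one period (Proposition 1).
* Under the subsystem assumptions of [1], any positive dissipation rate of the unmeasured part suffices. The admissible interval is longer than in [1], and the minimum dwell time is removed (Corollary 1).

For the pendulum the design works for all maximal intervals below $\pi$, and no estimator works for periods above $\pi$. The observer structure of [1, 5, 6, 7] cannot converge exponentially for periods in $[1.876,\pi)$, whatever its gain.

Several tools are borrowed. The worst-case optimality of least squares weighted by Lagrange multipliers goes back, for linear problems, to Melkman and Micchelli [15]. Making the S-procedure lossless by admitting time variation or higher dimension is known from robust control [16] and from the analysis of optimization methods [17]. Indefinite quadratic forms are used in $H_\infty$ estimation [18] and in dominance theory [19]. The contribution here is the exact characterization for sampled nonlinear plants, and an observer that realizes it with finitely many linear smoothing passes.

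## 2 Problem formulation

### 2.1 Observation problem

Consider the plant
$$
\dot x=Ax+\sum_{j=1}^J B_j\psi_j(t,x)=:Ax+B\psi(t,x),\qquad y_k=Cx(t_k)+w_k, \tag{1}
$$
with $A\in\mathbb R^{n\times n}$. The known map $\psi$ is measurable in $t$, and $\psi(\cdot,0)$ is locally bounded.

Fix $0\le T_{min}\le T_{max}$ with $T_{max}>0$. A *schedule* is a strictly increasing, unbounded sequence $\mathbb T=\{t_k\}$ with
$$
0\le t_1\le T_{max},\qquad T_{min}\le t_{k+1}-t_k\le T_{max}. \tag{2}
$$
The choice $T_{min}=0$ imposes no dwell time. For $t\ge0$, the set $(\mathbb T-t)\cap[0,\infty)$ is again a schedule. A *window* of length $H$ is a set $\mathbb S=\mathbb T\cap[0,H]$, where $\mathbb T$ is any schedule.

An *estimator* is any rule that produces $\hat x(t)$ from an initial guess $\hat x_0$ and the samples with $t_k\le t$. It may depend on the plant and on the whole schedule. The problem is to determine for which $\kappa>0$ and $\gamma\ge0$ one can guarantee, with some constant $M$,
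$$
\|\hat x(t)-x(t)\|\le Me^{-\kappa t}\|\hat x_0-x(0)\|+\gamma\|w\|_\infty\qquad\forall\, t\ge0, \tag{3}
$$
where $\|w\|_\infty=\sup_k\|w_k\|$.

### 2.2 Notions from dissipativity theory

**Assumption 1.** For each $j$ there are matrices $Q_j\prec0$, $S_j$, $R_j$ such that all increments $\varphi_j=\psi_j(t,x+z)-\psi_j(t,x)$ satisfy
$$
\omega_j(\varphi_j,z):=\varphi_j^\top Q_j\varphi_j+2\varphi_j^\top S_jz+z^\top R_jz\ge0 .
$$

Completing the square shows that $R_j-S_j^\top Q_j^{-1}S_j=D_j^\top D_j$ for some $D_j$. Replace $\psi_j$ by $(-Q_j)^{1/2}(\psi_j+Q_j^{-1}S_jx)$, and adjust $A$ and $B_j$ so that (1) is unchanged. Assumption 1 then takes the form used in the sequel:
$$
\|\psi_j(t,x+z)-\psi_j(t,x)\|\le\|D_jz\|. \tag{4}
$$

Let $\mathcal P_N$ be the class of all plants (1), (4) with the given matrices and with state $x\in\mathbb R^{n\times N}$. Thus $\mathcal P_1$ is the usual class, and in $\mathcal P_N$ the nonlinearities may couple $N$ copies of the linear part. Signals carry the Frobenius norm, system matrices carry the spectral norm, and $\|z\|_Z^2=\operatorname{tr}(z^\top Zz)$.

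A *trajectory* is a pair $(z,\varphi)$, with any finite number of columns, such that $\varphi$ is locally square integrable and $\dot z=Az+B\varphi$. It is *admissible* if $\|\varphi_j\|\le\|D_jz\|$ almost everywhere for all $j$. Differences of solutions of (1) are admissible. Admissible trajectories satisfy
$$
\|z(t)\|\le e^{\ell|t-s|}\|z(s)\|,\qquad \ell=\|A\|+\sum_j\|B_j\|\|D_j\|. \tag{5}
$$

Conversely, let $(z,\varphi)$ be admissible with $N$ columns, and put
$$
\psi_j(t,x)=\varphi_j(t)\frac{\langle D_jz(t),D_jx\rangle}{\|D_jz(t)\|^2},
$$
with the value zero where this is undefined. This plant belongs to $\mathcal P_N$ and has the solutions $\pm z$. With $w_k=\mp Cz(t_k)$, both produce zero samples. An estimator started at $\hat x_0=0$ returns the same $\hat x$ in both cases, so
$$
\max_\pm\|\hat x(t)\mp z(t)\|\ge\|z(t)\|. \tag{6}
$$

## 3 Impulsive dissipativity-based observer

For multipliers $\lambda_j(t)$ and a symmetric matrix function $P(t)$, put $W=\operatorname{diag}(\lambda_jI)$, $Z=\sum_j\lambda_jD_j^\top D_j$ and
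$$
\mathcal L(P,\lambda)=\begin{bmatrix}\dot P+A^\top P+PA+Z&PB\\B^\top P&-W\end{bmatrix}.
$$

Let $\alpha>0$ and $\mu\ge0$. A *certificate* at level $(\alpha,\mu)$ for a window $\mathbb S\subset[0,H]$ consists of piecewise constant $\lambda_j>0$, numbers $\mu_s\ge0$ for $s\in\mathbb S$, and a piecewise $C^1$ function $P$ with jumps only in $\mathbb S$, such that
$$
\begin{gathered}
\mathcal L(P,\lambda)\preceq0\ \text{ a.e.},\qquad P(s^+)\preceq P(s^-)+\mu_sC^\top C\quad(s\in\mathbb S),\\
P(0^-)\preceq\alpha I,\qquad P(H^+)\succeq I,\qquad\sum_{s\in\mathbb S}\mu_s\le\mu .
\end{gathered} \tag{7}
$$
Here $P(0^-)$ is the value before a possible jump at $0$, and $P(H^+)$ the value after a possible jump at $H$. These conditions are affine in all unknowns. Note that *$P$ need not be positive semidefinite inside the window*.

Integrating the storage function $\operatorname{tr}(z^\top Pz)$ gives, for every trajectory,
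$$
\|z(H)\|^2+\int_0^H\|z\|_Z^2\,dt\le\alpha\|z(0)\|^2+\int_0^H\|\varphi\|_W^2\,dt+\sum_{s\in\mathbb S}\mu_s\|Cz(s)\|^2. \tag{8}
$$

The triple $(H,\alpha,\mu)$ is *certified* if all windows of length $H$ have certificates at level $(\alpha,\mu)$, with a common upper bound on the $\lambda_j$. Its *rate* is $-\ln\alpha/(2H)$. If $\alpha<1$, its *gain* is $\sqrt{\mu/(1-\alpha)}$. Define
$$
\kappa^*=\sup\{\text{rates of certified triples}\},\qquad
\gamma^*=\inf\{\text{gains of certified triples with }\alpha<1\}.
$$

Consider a certified triple with rate $\kappa$, and an admissible trajectory with $\|Cz(t_k)\|\le\delta$. Then (8) gives
$$
\|z(t+H)\|^2\le\alpha\|z(t)\|^2+\mu\delta^2. \tag{9}
$$
If $\alpha<1$ and $\gamma$ is the gain, iterating backward from $t$ and using (5) yields
$$
\|z(t)\|\le e^{(\ell+|\kappa|)H}e^{-\kappa(t-s)}\|z(s)\|+\gamma\delta,\qquad t\ge s. \tag{10}
$$
For $\delta=0$ this holds for every $\alpha$, without the last term.

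The observer is proposed as follows. Fix a certified triple, an integer $K\ge1$, and a step $h$ with $H/h\in\mathbb N$. At each time $t\in\{H,H+h,H+2h,\dots\}$, identify $[t-H,t]$ with $[0,H]$ and take the certificate of this window. Let $y_s$ denote its samples, and put $\bar x=\hat x(t-H)$. Let $\xi^0$ be the solution of the plant equation starting at $\bar x$. For $i=1,\dots,K$, let $(\xi^i,u^i)$ minimize
$$
\alpha\|\xi(0)-\bar x\|^2+\int_0^H\|u-\psi(\tau,\xi^{i-1})\|_W^2\,d\tau+\sum_{s\in\mathbb S}\mu_s\|C\xi(s)-y_s\|^2 \tag{11}
$$
subject to $\dot\xi=A\xi+Bu$. The right-continuous estimate, with $\hat x(0)=\hat x_0$, is given by
$$
\dot{\hat x}=A\hat x+B\psi(t,\hat x)\ \text{ between updates},\qquad
\hat x(t)=\frac1K\sum_{i=1}^K\xi^i(H)\ \text{ at updates}. \tag{12}
$$
This observer is causal. Problem (11) is a linear Kalman smoothing problem whose gains do not depend on $\psi$, on the measured values or on $N$.

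**Lemma 1.** *Let $(H,\alpha,\mu)$ be certified. Put $c_0=He^{2\ell H}\sup\|Z\|$, with the supremum over all times and windows. Suppose $\alpha_K:=\alpha+c_0/K<1$. Then, for every $N$, every plant in $\mathcal P_N$ and every schedule, the observer (12) satisfies (3) with*
$$
\kappa=-\frac{\ln\alpha_K}{2H},\qquad\gamma=e^{\ell h}\sqrt{\frac{\mu}{1-\alpha_K}},\qquad M=e^{(\ell+\kappa)H}.
$$

**Proof.** Fix a window. Consider the Hilbert space of triples $(a,\varphi,(c_s))$ with squared norm
$$
\alpha\|a\|^2+\int_0^H\|\varphi\|_W^2\,dt+\sum_s\mu_s\|c_s\|^2,
$$
where instants with $\mu_s=0$ are omitted. The triples $(z(0),\varphi,(Cz(s)))$ of trajectories form a closed subspace.

Put $z^i=\xi^i-x$ and $\varphi^i=u^i-\psi(\cdot,x)$. Problem (11) says that the triple of $(z^i,\varphi^i)$ is the orthogonal projection onto this subspace of
$$
\big(\bar x-x(0),\ \psi(\cdot,\xi^{i-1})-\psi(\cdot,x),\ (w_s)\big).
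$$
In particular the minimizer exists and is unique. Write
$$
a_i=\int_0^H\|z^i\|_Z^2\,dt,\qquad d=\alpha\|\bar x-x(0)\|^2+\mu\|w\|_\infty^2 .
$$
By (4), the vector being projected has squared norm at most $d+a_{i-1}$. Projection does not increase the norm, so (8) gives
$$
\|z^i(H)\|^2+a_i\le d+a_{i-1}.
$$
Sum over $i$, and use convexity and the bound $a_0\le c_0\|\bar x-x(0)\|^2$ from (5). At every update time this gives
$$
\|\hat x(t)-x(t)\|^2\le d+\frac{a_0}{K}\le\alpha_K\|\hat x(t-H)-x(t-H)\|^2+\mu\|w\|_\infty^2 .
$$

For arbitrary $t$, go back to the last multiple of $h$, which costs a factor $e^{\ell h}$. Apply the recursion $\lfloor t/H\rfloor$ times. This ends at a time in $[0,H-h]$, where the error is at most $e^{\ell(H-h)}\|\hat x_0-x(0)\|$. Since $\alpha_K^{\lfloor t/H\rfloor/2}\le e^{\kappa H}e^{-\kappa t}$, the claim follows. $\Box$

**Remark 1.** Suppose (7) holds with $\vartheta Z$ in place of $Z$, for some $\vartheta>1$. Give the $i$-th pass the weight $\vartheta^{i-1}$ in the average (12). The same proof then replaces $c_0/K$ by $c_0/(1+\vartheta+\dots+\vartheta^{K-1})$.

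The next lemma shows that certificates lose nothing. Let $g_H(r)$ be the supremum of $\|z(H)\|$ over all windows $\mathbb S$ of length $H$ and all admissible trajectories with $n$ columns such that
$$
\|z(0)\|\le r,\qquad\|Cz(s)\|\le1\quad(s\in\mathbb S).
$$
By (5), $g_H(r)\le re^{\ell H}$.

**Lemma 2.** *If $H,r>0$ and $G>g_H(r)^2$, then $(H,G/r^2,G)$ is certified.*

**Proof.** Fix a window $\mathbb S$ and divide $[0,H]$ into cells $\mathcal I$ of equal, small length $\eta$. Call a trajectory, with any number of columns, *relaxed* if
$$
\|z(0)\|^2\le r^2,\qquad\|Cz(s)\|^2\le1,\qquad\int_{\mathcal I}\big(\|\varphi_j\|^2-\|D_jz\|^2\big)dt\le\eta^2 \tag{13}
$$
for all $s\in\mathbb S$, all $j$ and all $\mathcal I$. The constants in $O(\cdot)$ below depend only on the system matrices, $H$ and $r$. They do not depend on $\mathbb S$ or on the number of columns.

*Step 1: relaxed trajectories are close to admissible ones.* The Cauchy–Schwarz inequality gives
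$$
\int_{\mathcal I}\|\varphi_j\|\,dt\le\eta\Big(\max_{\mathcal I}\|D_jz\|+\sqrt\eta\Big).
$$
Hence $\int_{\mathcal I}\|\dot z\|\,dt\le c\eta(1+\max_{\mathcal I}\|z\|)$ with $c=O(1)$. Induction over the cells yields
$$
1+\|z(t)\|\le(1+r)(1-c\eta)^{-H/\eta}=O(1).
$$
So the oscillation of $z$ and the integral of $\|\varphi\|$ over a cell are $O(\eta)$. The cellwise mean $\bar\varphi$ of $\varphi$ therefore satisfies
$$
\|\bar\varphi_j(t)\|\le\|D_jz(t)\|+O(\sqrt\eta),\qquad\Big\|\int_0^t(\varphi-\bar\varphi)\,d\tau\Big\|=O(\eta).
$$

Solve $\dot{\tilde z}=A\tilde z+B\tilde\varphi$, $\tilde z(0)=z(0)$, where $\tilde\varphi_j$ is the projection of $\bar\varphi_j$ onto the centered ball of radius $\|D_j\tilde z\|$. The right-hand side is Lipschitz in $\tilde z$, and the solution is admissible. Moreover,
$$
\|\tilde\varphi_j-\bar\varphi_j\|\le\|D_j\|\|\tilde z-z\|+O(\sqrt\eta).
$$
Gronwall's lemma in integral form gives $\sup\|\tilde z-z\|=O(\sqrt\eta)$.

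*Step 2: $n$ columns suffice.* The pair $E=[\tilde z\ \ \eta e^{At}]$, $\Phi=[\tilde\varphi\ \ 0]$ is admissible, and $X=EE^\top\succ0$. With the bounded function $F=\Phi E^\top X^{-1}$,
$$
\dot X=(A+BF)X+X(A+BF)^\top .
$$
Let $\zeta(t)\in\mathbb R^{n\times n}$ solve $\dot\zeta=(A+BF)\zeta$, $\zeta(0)=X(0)^{1/2}$. By uniqueness $\zeta\zeta^\top=X$, so $\|Y\zeta\|=\|YE\|$ for every matrix $Y$. Since $E^\top X^{-1}E$ is an orthogonal projector,
$$
(F\zeta)(F\zeta)^\top=\Phi E^\top X^{-1}E\Phi^\top\preceq\Phi\Phi^\top .
$$
Taking traces of diagonal blocks shows that $(\zeta,F\zeta)$ is admissible. After division by $1+O(\sqrt\eta)$, it meets the constraints that define $g_H(r)$. Hence $\|z(H)\|\le g_H(r)+O(\sqrt\eta)$.

Consequently $\eta$ can be fixed, independently of $\mathbb S$, so that every relaxed trajectory satisfies
$$
f:=\|z(H)\|^2+\eta\int_0^H\sum_j\|D_jz\|^2dt\le G .
$$

*Step 3: multipliers.* Write the finitely many inequalities (13) as $q\le b$. All entries of $b$ are positive. The values $(f,q)$ of all trajectories form a convex cone, because placing two trajectories side by side adds their values. This cone is disjoint from the open convex set $\{f>G,\ q<b\}$. Separation gives a nonzero vector $(\nu_0,\nu)\ge0$ such that, for all trajectories,
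$$
\nu_0f-\nu^\top q\le\nu_0G-\nu^\top b .
$$
The zero trajectory gives $\nu^\top b\le\nu_0G$. So $\nu_0>0$, and we normalize $\nu_0=1$. Homogeneity then gives $f\le\nu^\top q$.

Write $\nu=(\alpha_0,(\mu_s),(\lambda_{j,\mathcal I}))$. Then
$$
\alpha_0r^2+\sum_s\mu_s+\eta^2\sum_{j,\mathcal I}\lambda_{j,\mathcal I}\le G .
$$
Put $\alpha=G/r^2$, and $\lambda_j=\lambda_{j,\mathcal I}+\eta$ on $\mathcal I$. The inequality $f\le\nu^\top q$ implies (8). Also $\sum_s\mu_s\le G$ and $\eta\le\lambda_j\le\eta+G/\eta^2$.

*Step 4: the storage function.* Solve
$$
\dot P=-A^\top P-PA-Z-PBW^{-1}B^\top P,\qquad P(0^-)=\alpha I,\qquad P(s^+)=P(s^-)+\mu_sC^\top C .
$$
As long as $P$ exists, completing the square gives, for trajectories with one column,
$$
\begin{aligned}
\mathcal J_t&:=\alpha\|z(0)\|^2+\int_0^t\big(\|\varphi\|_W^2-\|z\|_Z^2\big)d\tau+\sum_{s\le t}\mu_s\|Cz(s)\|^2\\
&=z(t)^\top P(t^+)z(t)+\int_0^t\|\varphi-W^{-1}B^\top Pz\|_W^2\,d\tau .
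\end{aligned}
$$
Hence $v^\top P(t^+)v=\min\{\mathcal J_t:z(t)=v\}$.

The choice $\varphi=0$ bounds this minimum above by $c'\|v\|^2$, with $c'$ independent of $t$. For a lower bound, continue any trajectory with $z(t)=v$ by $\varphi=0$ on $[t,H]$. Then (8) gives $0\le\mathcal J_H\le\mathcal J_t+c'\|v\|^2$, after enlarging $c'$ if necessary. Thus $P$ stays bounded and exists on $[0,H]$. Finally, (8) gives $P(H^+)\succeq I$, and a Schur complement gives $\mathcal L(P,\lambda)\preceq0$. $\Box$

The remaining analysis has two parts. Existence of an observer and its rate are settled first, for $w=0$. The ISS gain is determined afterwards.

### 3.1 Convergence in absence of measurement uncertainty

**Lemma 3.** *It holds that $\kappa^*\ge-\ell$. If $\kappa^*<\infty$, there are a schedule and an admissible trajectory on $[0,\infty)$ with $n$ columns such that*
$$
\|z(0)\|=1,\qquad Cz(t_k)=0\quad\forall k,\qquad\|z(t)\|\ge e^{-\kappa^*t}\quad\forall t\ge0 .
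$$
*For every $\sigma>-\kappa^*$ the function $e^{-\sigma t}z(t)$ decays exponentially, and*
$$
\int_0^\infty e^{-2\sigma t}\|z\|^2dt\to\infty\qquad\text{as }\sigma\downarrow-\kappa^*. \tag{14}
$$

**Proof.** Lemma 2 shows that $g_H(r)\ge re^{-\kappa^*H}$ for all $H,r>0$, since otherwise a rate above $\kappa^*$ would be certified. Together with $g_H(r)\le re^{\ell H}$, this gives $\kappa^*\ge-\ell$.

Let $\kappa^*<\infty$, $H\ge1$ and $r=e^{(\ell+\kappa^*+1)H}$. After division by $r$, there are a schedule and an admissible $z$ on $[0,H]$ with
$$
\|z(0)\|\le1,\qquad\|Cz(t_k)\|\le1/r,\qquad\|z(H)\|\ge\tfrac12e^{-\kappa^*H}.
$$
Let $s_H$ minimize $\rho(t)=\|z(t)\|\exp((\kappa^*+H^{-1/2})t)$ on $[0,H]$. Then $\rho(s_H)\le1$ and $\rho(H)\ge\frac12e^{\sqrt H}$. By (5), $\ln\rho$ has Lipschitz constant at most $\ell+|\kappa^*|+1$. Hence $H-s_H\to\infty$ as $H\to\infty$.

By (5) again, $\|z(s_H)\|\ge\frac12e^{-(\ell+\kappa^*)H}$. So on $[0,H-s_H]$ the trajectory $z_H(t)=z(s_H+t)/\|z(s_H)\|$ satisfies
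$$
\|z_H(0)\|=1,\qquad\|z_H(t)\|\ge\exp\big(-(\kappa^*+H^{-1/2})t\big),
$$
and its samples on the shifted schedule have norm at most $2e^{-H}$.

Along a subsequence, $z_H$ converges locally uniformly and the inputs converge locally weakly in $L^2$. The limit is admissible, by weak lower semicontinuity of $\int\|\varphi_j\|^2$ on every interval.

It remains to pass to the limit in the schedules. If $T_{min}>0$, a diagonal subsequence converges termwise to a schedule. If $T_{min}=0$, first thin each schedule: keep $t_1$, and after each kept instant $t$ keep the last instant in $(t,t+T_{max}]$. The thinned schedules satisfy (2) and $t_{k+2}-t_k>T_{max}$. A termwise limit is therefore unbounded, and it is a schedule once repetitions are deleted. In both cases the limit trajectory has zero samples.

The decay follows from (10) with $\delta=0$, and (14) follows from the lower bound. $\Box$

**Theorem 1.** *Let Assumption 1 hold and let $w=0$. The following statements are equivalent.*

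1. *Some triple with $\alpha<1$ is certified, that is, $\kappa^*>0$.*
2. *For some choice of its parameters, the observer (12) converges exponentially for every $N$, every plant in $\mathcal P_N$ and every schedule.*
3. *For every plant in $\mathcal P_n$ and every schedule, some estimator achieves $\hat x(t)-x(t)\to0$ for all initial states.*

*In this case (12) attains every rate in $(0,\kappa^*)$. If $\kappa^*<\infty$, there are a plant in $\mathcal P_n$ and a schedule such that every estimator started at $\hat x_0=0$ satisfies, for some initial state of norm one,*
$$
\limsup_{t\to\infty}e^{\kappa^*t}\|\hat x(t)-x(t)\|\ge1 .
$$

**Proof.** Lemma 1 with large $K$ shows that 1 implies 2 and gives the rates. Clearly 2 implies 3. The last assertion follows by applying (6) to the trajectory of Lemma 3. It holds for any sign of $\kappa^*$, and for $\kappa^*\le0$ it contradicts 3. $\Box$

**Remark 2.** A convergence proof based on a quadratic storage function and multipliers for (4) can be summed over columns. It is then valid in $\mathcal P_n$, so its hypotheses imply $\kappa^*>0$, whatever the observer structure. Necessity is not claimed for $\mathcal P_1$, for autonomous plants alone, or for an individual plant. Methods that exploit such additional information may succeed when $\kappa^*\le0$.

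The window length can be eliminated at the cost of a scalar parameter. For $\sigma\in\mathbb R$, consider the conditions
$$
\begin{gathered}
\mathcal L(P,\lambda)+\operatorname{diag}(I-2\sigma P,\,0)\preceq0\quad\text{a.e. on }[0,T_{max}],\\
v^\top\big(P(\tau)-P(0)\big)v\ge0\qquad\forall\, v\in\ker C,\ \tau\in[T_{min},T_{max}].
\end{gathered} \tag{15}
$$
The unknowns are piecewise continuous $\lambda_j\ge0$ and a continuous, piecewise $C^1$, symmetric $P$ with no sign constraint.

**Proposition 1.** *If $\kappa^*<\infty$, then (15) is infeasible at $\sigma=-\kappa^*$. If $T_{min}=T_{max}$, it is feasible for every $\sigma>-\kappa^*$. Hence feasibility for all $\sigma\in[0,\ell]$ implies $\kappa^*>0$, and for periodic sampling it is equivalent to $\kappa^*>0$.*

**Proof.** Suppose (15) holds at $\sigma=-\kappa^*$, and take $z$ from Lemma 3. For $\sigma'>\sigma$, put
$$
V(t)=e^{-2\sigma't}\operatorname{tr}\big(z^\top P(t-t_k)z\big),\qquad t\in[t_k,t_{k+1}).
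$$
Then $V$ does not increase at the samples and tends to zero. For $\sigma'$ close to $\sigma$, one has $\dot V\le-\frac12e^{-2\sigma't}\|z\|^2$. Thus $\int_{t_1}^\infty e^{-2\sigma't}\|z\|^2dt\le2V(t_1)$. This stays bounded as $\sigma'\downarrow\sigma$, contradicting (14).

Now let $T_{min}=T_{max}=T$ and $\sigma>-\kappa^*$. Iterate (9) for a certified triple with rate $\kappa>-\sigma$. This gives $g_H(r)\le M_1e^{-\kappa H}r+c_H$ for all $H$, where $M_1$ is a constant and $c_H$ does not depend on $r$. Choose first $H=mT$ and then $r$ so large that $g_H(r)<re^{\sigma H}$. By Lemma 2, the window $\{0,T,\dots,mT\}$ has a certificate with $\alpha<e^{2\sigma H}$. Put
$$
(\bar P,\bar\lambda)(\tau)=\sum_{i=0}^{m-1}e^{2\sigma(iT+\tau)}(P,\lambda)(iT+\tau),\qquad0<\tau<T,
$$
and extend $\bar P$ continuously to $[0,T]$. Then $\mathcal L(\bar P,\bar\lambda)-\operatorname{diag}(2\sigma\bar P,0)\preceq0$. On $\ker C$ the jump inequalities in (7) telescope to
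$$
\bar P(T)-\bar P(0)\succeq(e^{2\sigma H}-\alpha)I\succ0 .
$$
For large $\beta$, the choice $P=e^{\beta(T-\tau)}I$, $\lambda_j=e^{\beta(T-\tau)}$ satisfies the first line of (15). Adding a large multiple of $(\bar P,\bar\lambda)$ to it satisfies both lines. The last statement follows from $\kappa^*\ge-\ell$. $\Box$

**Remark 3.** Let $C$ have full row rank, and suppose (15) holds at $\sigma=0$ with $P\succ0$. Put $L(\tau)=P(\tau)^{-1}C^\top(CP(\tau)^{-1}C^\top)^{-1}$. Then $I-LC$ is the $P(\tau)$-orthogonal projector onto $\ker C$, so
$$
(I-LC)^\top P(0)(I-LC)\preceq P(\tau).
$$
This is a clock-dependent Lyapunov condition of the usual kind (cf. [7, 20]). It makes the plant copy with the correction
$$
\hat x^+=\hat x+L(t_k-t_{k-1})\,(y_k-C\hat x) \tag{16}
$$
exponentially convergent. Section 4 shows that requiring $P\succ0$ is a real restriction.

### 3.2 Convergence with measurement uncertainty

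Measurement uncertainty requires no further condition on the schedule, and it causes no trade-off between asymptotic rate and gain.

**Theorem 2.** *Let Assumption 1 hold.*

(a) *Let $0<\kappa<\kappa^*$. Then $\gamma^*<\infty$. For every $\gamma>\gamma^*$, there are $M$ and parameters of the observer (12) such that (3) holds for every $N$, every plant in $\mathcal P_N$ and every schedule.*

(b) *Let $\kappa>0$, $\gamma\ge0$ and $M$ be fixed. Suppose that for every plant in $\mathcal P_n$ and every schedule, some estimator satisfies (3) with these constants. Then $\kappa\le\kappa^*$ and $\gamma\ge\gamma^*$.*

**Proof.** Both parts rest on one consequence of Lemma 2. Suppose that $\kappa'>0$ and
$$
\limsup_{H\to\infty}g_H(e^{\kappa'H})<\sqrt G. \tag{17}
$$
Then $(H,Ge^{-2\kappa'H},G)$ is certified for all large $H$. Its rate tends to $\kappa'$ and its gain tends to $\sqrt G$.

(a) Take a certified triple with rate $\kappa_1>\kappa$. Its gain $\gamma_1$ is finite, so $\gamma^*<\infty$. Take a second certified triple with gain $\gamma_2<\gamma$ and rate $\kappa_2>0$. Let $M_1,M_2$ be the corresponding constants in (10), and fix $\kappa'\in(\kappa,\kappa_1)$.

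Let $z$ be any trajectory allowed in the definition of $g_H(e^{\kappa'H})$, and put $s=\kappa'H/\kappa_1$. Apply (10) with the first triple on $[0,s]$ and with the second on $[s,H]$. This gives
$$
\|z(s)\|\le M_1+\gamma_1,\qquad\|z(H)\|\le M_2e^{-\kappa_2(H-s)}(M_1+\gamma_1)+\gamma_2 .
$$
Since $H-s\to\infty$, (17) holds for any $G$ with $\gamma_2<\sqrt G<\gamma$. So a single certified triple has rate above $\kappa$ and gain below $\gamma$. Lemma 1 with large $K$ and small $h$ gives (3).

(b) Apply (6) to any trajectory allowed in the definition of $g_H(r)$, with $w_k=0$ for $t_k>H$. Then (3) gives $g_H(r)\le Me^{-\kappa H}r+\gamma$. Hence (17) holds for all $\kappa'\in(0,\kappa)$ and all $G>\gamma^2$. It follows that $\kappa^*\ge\kappa$ and $\gamma^*\le\gamma$. $\Box$

For comparison, recall the setting of [1]. There $x=(x_o,x_n)$, $C=[I\ \ 0]$ and $B=I$, and $A$ has the blocks $A_o,A_{on},A_{no},A_n$. The map $\psi=(\psi_o,\psi_n)$ is globally Lipschitz. Its increments satisfy $\omega_i(\varphi_i,z_i)\ge0$ for $i\in\{o,n\}$, with $Q_o\prec0$ and $Q_n\preceq0$. The subsystem assumptions are that, for some $\varpi_o,\kappa_n>0$ and all arguments,
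$$
\begin{aligned}
2z_o^\top(A_oz_o+\varphi_o)+\omega_o(\varphi_o,z_o)&\le\varpi_o\|z_o\|^2,\\
2z_n^\top(A_nz_n+\varphi_n)+\omega_n(\varphi_n,z_n)&\le-\kappa_n\|z_n\|^2 .
\end{aligned} \tag{18}
$$
Put $b_o=\|A_{on}\|$ and $b_n=\|A_{no}\|$. Theorems 1 and 2 of [1] further require, for a number $\beta>1$ set by the correction gain,
$$
\kappa_n>b_n+\beta b_o,\qquad T_{max}<\frac{\ln\beta}{\varpi_o+b_n+\beta b_o}. \tag{19}
$$
Theorem 2 of [1] also requires $T_{min}>0$.

**Corollary 1.** *In this setting, assume (18) but not (19). Let $T_{min}=0$ and*
$$
T_{max}<T_0:=\frac2{\varpi_o}\ln\Big(1+\frac{\varpi_o\kappa_n}{4b_ob_n}\Big),
$$
*with $T_0=\infty$ if $b_ob_n=0$. Then an observer (12) satisfies (3) with some $\kappa>0$ and $\gamma<\infty$. Moreover, (19) implies $T_{max}<T_0$.*

**Proof.** Let $\ell_\psi>0$ be a Lipschitz constant of $\psi$. Add $\varepsilon(\|z\|^2-\|\varphi_n\|^2/\ell_\psi^2)$ to $\omega_n$, with a small $\varepsilon>0$, so that Assumption 1 holds.

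Take an admissible trajectory with $n$ columns and zero samples, and put $u=\|z_o\|$, $v=\|z_n\|$. Summing (18) over columns and using Young's inequality gives, almost everywhere,
$$
\dot u\le\frac{\varpi_o}2u+b_ov,\qquad
\frac{d}{dt}v^2\le-\Big(\frac{\kappa_n}2-\varepsilon\Big)\big(v^2-\beta_2^2u^2\big),\qquad
\beta_2^2=\frac{2b_n^2/\kappa_n+\varepsilon}{\kappa_n/2-\varepsilon}.
$$
Since $u(t_k)=0$, for $t\in[t_k,t_{k+1}]$ one has
$$
u(t)\le\beta_1\max_{[t_k,t]}v,\qquad\beta_1=\frac{2b_o}{\varpi_o}\big(e^{\varpi_oT_{max}/2}-1\big).
$$
The condition $T_{max}<T_0$ gives $\beta_1\beta_2<1$ for small $\varepsilon$. For $t\ge t_1$ one has $v(t)\le\max\{v(t_1),\beta_1\beta_2\max_{[0,t]}v\}$, so $v$ is bounded. Then
$$
\limsup v\le\beta_2\limsup u\le\beta_1\beta_2\limsup v,
$$
so $z\to0$. Lemma 3 now excludes $\kappa^*\le0$, and Theorem 2 applies.

For the last statement, assume $p=\sqrt{b_ob_n}>0$, and put $a=\varpi_o/2$ and $s=\sqrt\beta$. Since $b_n+\beta b_o\ge2sp$, (19) gives
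$$
T_{max}<\frac{\ln s}{a+sp},\qquad T_0>\frac1a\ln\Big(1+\frac{as}p\Big).
$$
If $a\ge p$, the last expression exceeds $(\ln s)/a$. It decreases in $a$, so for $a<p$ it exceeds $(\ln s)/p$. In both cases $T_0>T_{max}$. $\Box$

If $b_ob_n>0$, then $T_0\to\infty$ as $\kappa_n\to\infty$, while the bound in (19) is bounded uniformly in $\beta$. The improvement factor is therefore unbounded.

## 4 Illustration example

To illustrate the results, consider
$$
q^{(n)}=\psi(t,q),\qquad\|\psi(t,q)-\psi(t,\tilde q)\|\le\|q-\tilde q\|,\qquad y_k=q(t_k)+w_k, \tag{20}
$$
with state $(q,\dot q,\dots,q^{(n-1)})$ and $T_{min}=0$. *For every order $n$, the condition $T_{max}<\pi$ implies $\kappa^*=\infty$.* By Theorem 2, the observer (12) is then ISS with any prescribed rate.

The proof uses Wirtinger's inequality, as in irregular sampling theory [21]. Suppose $\kappa^*<\infty$, and let $q$ be the first row of the trajectory in Lemma 3. Let $\chi$ be smooth, with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. For $\sigma>-\kappa^*$, the function $f=e^{-\sigma t}\chi q$ has $n$ derivatives in $L^2(\mathbb R)$. With the unitary Fourier transform, put
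$$
m_i^2=\|e^{-\sigma t}(\chi q)^{(i)}\|_{L^2}^2=\int(\omega^2+\sigma^2)^i\|\hat f(\omega)\|^2d\omega,\qquad0\le i\le n .
$$
The gaps between zeros of $f$ are at most $T_{max}$, so $\|\dot f\|_{L^2}\ge(\pi/T_{max})\|f\|_{L^2}$. Jensen's inequality and $\|q^{(n)}\|\le\|q\|$ give
$$
(\pi/T_{max})^n\,m_0\le m_n\le m_0+c .
$$
Here $c$ comes from the interval $[0,1]$ and stays bounded as $\sigma\downarrow-\kappa^*$. Thus $m_0$ and $m_n$ stay bounded. So do all $m_i$, because $m_i^2\le m_0^2+m_n^2$. This contradicts (14).

For even $n$ the bound $\pi$ is sharp, already for autonomous plants in $\mathcal P_1$. Indeed, $\sin t$ solves $q^{(n)}=(-1)^{n/2}q$ and vanishes at all multiples of $\pi$.

Now take the pendulum $\ddot q=\sin q$, sampled with period $T<\pi$. Consider a plant copy with the correction (16) and any gain $L=(l_1,l_2)^\top$, possibly depending on $T$. This is the observer structure of [1, 5, 6, 7]. At the equilibria $q=0$ and $q=\pi$, the linearized error map over one period has determinant $1-l_1$. Its traces are, respectively,
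$$
(2-l_1)\cosh T-l_2\sinh T,\qquad(2-l_1)\cos T-l_2\sin T .
$$
Exponential convergence requires both matrices to be Schur stable. Both traces must then have modulus below $2-l_1$, which forces
$$
\tanh\frac T2<\frac{l_2}{2-l_1}<\cot\frac T2 .
$$
This is possible only if $\tan(T/2)\tanh(T/2)<1$, that is, $T<1.8751\ldots$

For $1.876\le T<\pi$, therefore, no gain makes (16) exponentially convergent, whereas (12) attains any rate. By Proposition 1 and Remark 3, the periodic test (15) at $\sigma=0$ is feasible in this range, but never with $P\succ0$. For $T>\pi$ the pendulum has an oscillation about $q=\pi$ with half-period $T$. With a suitable phase its samples equal those of the rest position, so no estimator converges for all initial states.

## 5 Conclusions

An impulsive observer has been derived from a convex dissipation inequality with a possibly indefinite storage function. Under Assumption 1, the same inequality gives exponential convergence and ISS with a linear gain, and it allows arbitrarily short sampling intervals. For the class of time-dependent nonlinearities coupling $n$ copies of the linear part, it is also necessary, and it determines the best worst-case rate and gain over all estimators. For a single copy only sufficiency is established in general. No a priori bounds are given on the window length, the number of passes or the constant $M$ needed near the optimum.
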